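# Condition-Based Complexity of Conic Linear Optimization, Cone by Cone, via a Product of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conic linear program

$$CP(d):\qquad \text{maximize } c^Tx\quad\text{s.t.}\quad b-Ax\in C_Y,\quad x\in C_X,$$

with $n$ variables and data $d=(A,b,c)$. Apart from free variables and equations, $C_X\times C_Y$ is a product of $p\ge1$ closed convex cones $K_1,\dots,K_p$ with nonempty interiors, each given by a separation oracle. We assume that the program and its dual are feasible, that Renegar's condition number $\mathcal C(d)$ is finite, and that the norms are compatible with the product and Euclidean on the variables. For $0<\epsilon<\|d\|$, put $\kappa=\mathcal C(d)\|d\|/\epsilon$.

Freund and Vera bounded the oracle calls of the ellipsoid algorithm by $O(n^2\ln(\kappa/c_1))$, where $c_1$ depends on the cones. Other cutting-plane methods lower the factor $n^2$ to $n$. We lower it to at most the dimension of the cone being called, for all cones simultaneously. A deterministic algorithm finds an exactly feasible $\epsilon$-optimal point with
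$$O\big(k_i\ln(2pn\kappa/\beta)\big)$$
calls to the oracle of $K_i$, where $k_i\le\min\{\dim K_i,n+1\}$ and $\beta$ is the least width of the cones. If a bound $\bar\kappa\ge\kappa$ is supplied, the logarithm becomes $\ln(2pk_i\bar\kappa/\beta_i)$, where $\beta_i$ is the width of $K_i$ alone. On a family of thin cones, no deterministic algorithm improves this count by more than a constant factor. The remaining work is polynomial in exact real arithmetic, but our bound on it exceeds that for the ellipsoid algorithm.

**AMS Subject Classification:** 90C25, 90C60

**Keywords:** Conic Optimization, Condition Number, Separation Oracle, Inscribed Ellipsoids, Decomposition

## 1 Introduction

Let $X$ and $Y$ be normed spaces of dimensions $n$ and $m$, containing closed convex cones $C_X$ and $C_Y$. Data $d=(A,b,c)$ define the dual pair

$$
\begin{aligned}
CP(d):&\quad \max\{c^Tx : b-Ax\in C_Y,\ x\in C_X\},\\
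CD(d):&\quad \min\{b^Ty : A^Ty-c\in C_X^*,\ y\in C_Y^*\}.
\end{aligned}
$$

The data are explicit, while the cones are available only through separation oracles. We seek an $\epsilon$-optimal solution of $CP(d)$, meaning a feasible point whose value is within $\epsilon$ of the optimum.

Freund and Vera [4, Theorems 4.1–4.3] proved that the ellipsoid algorithm finds such a point in $O(n^2\ln(\kappa/c_1))$ iterations. Here $\kappa=\mathcal C(d)\|d\|/\epsilon$, and $c_1$ is a product of cone widths. Their argument exhibits a ball of near-optimal points, so it applies equally to faster cutting-plane methods. Write $\Lambda$ for a logarithm of this general form, possibly including the dimensions. The methods of Tarasov, Khachiyan and Erlikh [12] and of Vaidya [13] need $O(n\Lambda)$ iterations. Jiang, Lee, Song and Wong [6] achieve this with $O(n^2)$ amortized operations per iteration, and Obozov and Gasnikov [9] obtain quadratic work deterministically. For a single unstructured oracle, the factor $n$ is optimal [8].

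Conic models, however, are usually assembled from many cones $K_1,\dots,K_p$, whose dimensions and oracle costs can differ greatly. The methods above may call every oracle in every iteration. Let $N_i$ be the number of calls to the oracle of $K_i$, and let $k_i\le\dim K_i$ be the number of dimensions in which this cone meets the problem (Section 3.2).

The closest earlier results bound sums of the $N_i$. For block-structured convex programs, Dong, Jiang, Lee, Padmanabhan and Ye [3] obtain $\sum_iN_i=O(\Lambda\sum_ik_i)$. Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff and Ye [5] extend this to a weighted sum, with the weights fixed before the run. Weights proportional to $1/k_i$ give $N_i=O(pk_i\Lambda)$, which has the right dimension factor when $p$ is bounded. For a product of $n/3$ three-dimensional cones, all of these results allow some oracle to be called on the order of $n\Lambda$ times.

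We prove in Section 4 that, for well-posed feasible instances satisfying Assumption 2.1, one deterministic run achieves

$$N_i=O(k_i\Lambda)\qquad\text{for every } i=1,\dots,p.$$

Every call is counted, including those that merely confirm membership. In the example just given, each oracle is called $O(\Lambda)$ times. The total number of separation cuts remains $O(n\Lambda)$. The algorithm needs no interior point, no oracle for a dual cone, and no estimate of the condition number or the widths. Given an upper bound on $\kappa$, a variant makes the bound on $N_i$ free of the dimensions and widths of the other cones. Our assumptions include all three classes of instances treated in [4].

The algorithm keeps separate ellipsoids for the different cones. It maximizes a weighted sum of the *square roots* of their mean radii, and it raises a weight whenever the corresponding ellipsoid is cut. This sum essentially never increases, which bounds every weight at once.

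Several ingredients come from earlier work. With one ellipsoid the method is that of [12], and multiplicative reweighting is a standard device [1]. Building inner approximations from accepted points, so that either oracle answer makes progress, is the idea behind [3] and has roots in column generation [2]. We recover a solution from the cuts by duality, in the spirit of [7]. The homogenization and the use of Renegar's theorems follow [4].

Section 2 fixes the assumptions on the cones. Section 3 presents the product ellipsoid algorithm and a transformed problem, and Section 4 gives the complexity results. Section 5 treats special cases, a lower bound and limitations. The deferred proofs are in Section 6.

We close this section by recalling the condition number of [10, 11]. Put $\|d\|=\max\{\|A\|,\|b\|,\|c\|_*\}$, with the operator norm on $A$. Let $\mathcal F$ be the set of data for which both $CP(d)$ and $CD(d)$ are feasible. For $d\in\mathcal F$,

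$$\rho(d)=\inf\{\|\Delta d\|: d+\Delta d\notin\mathcal F\},\qquad \mathcal C(d)=\frac{\|d\|}{\rho(d)}\ge1 .$$

## 2 Notation, and the Widths of the Cones

We write $B(z,r)$ for the closed ball with center $z$ and radius $r$ in the space under discussion, and $\mathbb B$ for the Euclidean unit ball. All constants hidden by $O(\cdot)$ are absolute. Operations are exact real arithmetic operations, comparisons and radicals.

**Assumption 2.1**

*(a) $X=\mathbb R^n$ carries the Euclidean norm.*

*(b) $C_X$ is the product of a free factor $\mathbb R^{n_0}$ and some of the cones $K_1,\dots,K_p$, where $p\ge1$. $C_Y$ is the product of a zero factor $\{0\}\subset\mathbb R^{m_0}$ and the remaining cones. Either of $n_0,m_0$ may be zero. Each $K_i$ is a closed convex cone with nonempty interior in its coordinate subspace $Z_i$, and $K_i\ne Z_i$.*

*(c) For each $Z_i\subset Y$, the coordinate projection of $Y$ onto $Z_i$ does not increase the norm.*

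No factorization is required: $C_X$ and $C_Y$ may each be a single $K_i$. In that case (c) holds for every norm on $Y$.

The *width* of $K_i$ is
$$\beta_i=\max\{r: B(z,r)\subset K_i\text{ for some } z\in Z_i,\ \|z\|\le1\}\in(0,1],$$
and $\beta=\min_i\beta_i$. For a regular cone, the width is the coefficient of linearity of its dual cone, as defined in [4]. A product is no wider than its factors, so the constant $c_1$ of [4] is at most $\beta$.

Given $z\in Z_i$, the oracle of $K_i$ *accepts* if $z\in K_i$. Otherwise it *rejects* and returns a separation cut, that is, a vector $h\ne0$ with $h^Tz'\ge h^Tz$ for all $z'\in K_i$. Since $K_i$ is a cone, $h\in K_i^*$ and $h^Tz\le0$.

## 3 The Product Ellipsoid Algorithm, and a Transformed Problem

### 3.1 The Product Ellipsoid Algorithm

The algorithm is stated for the following abstract input:

- a compact convex set $Q\subset B(0,R_0)\subset\mathbb R^{\ell_0}$ with an explicit separation routine;
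- nonexpansive affine maps $T_j:\mathbb R^{\ell_0}\to\mathbb R^{\ell_j}$, $j=1,\dots,q$, called *blocks*;
- numbers $0<r_j\le1\le R_j$, for $j=0,\dots,q$.

Block $j$ has a polytope $P_j$, initially the cube $[-R_j,R_j]^{\ell_j}$. In each iteration the algorithm proposes a point $\omega\in Q$. In reply, one or more blocks are *cut*. Cutting block $j$ means intersecting $P_j$ with a closed halfspace whose interior does not contain $T_j\omega$. A *witness* is a point $\omega^\circ$ such that

$$B(\omega^\circ,r_0)\subset Q\qquad\text{and}\qquad B(T_j\omega^\circ,r_j)\subset P_j\quad(j=1,\dots,q).$$

For an ellipsoid $E=a+M\mathbb B\subset\mathbb R^\ell$ with $M\succ0$, define
$$\sigma(E)=(\det M)^{1/(2\ell)}.$$
This is a concave function of $M$, and a ball of radius $r$ has $\sigma=\sqrt r$. If block $j$ has been cut $n_j$ times, its weight is
$$\lambda_j=R_j^{-1/2}\Big(1+\frac1{300\ell_j}\Big)^{n_j}.$$

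Iteration $t=1,2,\dots$ considers the convex program

$$\Phi_t=\sup\Big\{\sum_{j=1}^q\lambda_j\sigma(E_j)\ :\ \omega\in Q,\ M_j\succ0,\ E_j=T_j\omega+M_j\mathbb B\subset P_j\ \text{ for all } j\Big\}.\tag{1}$$

This program is explicit: an inequality $a^Tu\ge\xi$ of $P_j$ becomes $\|M_ja\|\le a^TT_j\omega-\xi$. Give the matrices the Frobenius norm and put $r=\min_{0\le j\le q}r_j$. We apply the ordinary ellipsoid algorithm (Theorem A.3) to (1), for the number of steps prescribed by the outer and inner radii

$$R_0+\sum_{j=1}^q\sqrt{\ell_j}\,R_j\qquad\text{and}\qquad \frac{2^{-t-3}\,r}{q+1}.\tag{2}$$

The proposal is the $\omega$-part of the best feasible solution found. The algorithm halts if no feasible solution is found, or as soon as some $n_j$ exceeds

$$\bar n_j=301\,\ell_j\ln\Big((q+1)\sqrt{R_j/r_j}\Big).$$

**Product Ellipsoid Theorem** *Whatever the replies, the algorithm halts with at most $\bar n_j+1$ cuts in block $j$, for every $j$. When it halts, no witness exists. The number of operations, and of uses of the separation routine for $Q$, is polynomial in $\sum_{j=0}^q\ell_j$ and $\max_{0\le j\le q}\ln(2R_j/r_j)$.*

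The proof is in Section 6.

### 3.2 The Transformed Problem

Let $A_0x=b_0$ be the equations that correspond to the zero factor of $C_Y$. Put

$$V=\{(w,\theta)\in\mathbb R^n\times\mathbb R: A_0w=\theta b_0\},\qquad k=\dim V\le n+1,$$

and give $V$ the Euclidean norm. Define $G_i:V\to Z_i$ as follows. If $Z_i\subset X$, then $G_i(w,\theta)$ is the $Z_i$-component of $w$. If $Z_i\subset Y$, it is the $Z_i$-component of $\theta b-Aw$.

Let $U_i$ be the orthogonal complement of $\ker G_i$ in $V$, and let $\pi_i$ be the orthogonal projection onto $U_i$. Set

$$k_i=\dim U_i\le\min\{\dim K_i,\,n+1\},\qquad \Gamma_i=\{u\in U_i: G_iu\in K_i\}.$$

Finally, let $f(w,\theta)=c^Tw/\|c\|_2$, with $f=0$ if $c=0$. Since $G_i\pi_i=G_i$, the program $CP(d)$ is equivalent to

$$\max\{f(v): v=(x,1)\in V,\ \pi_iv\in\Gamma_i\ \text{ for } i=1,\dots,p\}.\tag{3}$$

We identify $V$ and each $U_i$ with coordinate spaces through orthonormal bases.

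One call to the oracle of $K_i$ at $G_iu$ tests whether $u\in\Gamma_i$. Suppose it rejects with the vector $h$. For the instances we consider, $G_i(U_i)$ meets the interior of $K_i$ (Lemma 4.1), so the functional $h^TG_i$ is not zero on $U_i$. Normalizing it gives $a\in U_i$ with

$$\|a\|=1,\qquad a^Tu\le0,\qquad a^Tu'\ge0\quad\text{for all }u'\in\Gamma_i.\tag{4}$$

## 4 Complexity Results

Throughout this section, Assumption 2.1 holds, $d\in\mathcal F$, $\mathcal C(d)<\infty$, $0<\epsilon<\|d\|$, and $\kappa=\mathcal C(d)\|d\|/\epsilon$.

Given vectors $e_i\in\Gamma_i$ with $\|e_i\|\le1$ and a number $L\ge2$, call $v=(x,1)\in V$ *$L$-interior* if

$$\|v\|\le L/2\qquad\text{and}\qquad \pi_iv-e_i/L\in\Gamma_i\quad\text{for all } i.$$

The results rest on three lemmas. The first translates the condition number into the geometry of (3). The second finds a certified interior direction in each $\Gamma_i$. The third optimizes using those directions.

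**Lemma 4.1**

*(i) Each $G_i(V)$ meets the interior of $K_i$. For every nonempty $J\subset\{1,\dots,p\}$ there is $\hat v\in V$ with $\|\hat v\|\le1$ and*
$$B(\pi_i\hat v,\tau_J)\subset\Gamma_i\quad(i\in J),\qquad\text{where }\ \tau_J=\frac{\min_{i\in J}\beta_i}{4p\,\mathcal C(d)}.$$

*(ii) Let $e_i\in\Gamma_i$ with $\|e_i\|\le1$, and let $L\ge23p\kappa^3$. There is an $L$-interior point $v^\circ$ such that every feasible $x$ with $f(x,1)\ge f(v^\circ)-5/L$ is $\epsilon$-optimal.*

**Lemma 4.2** *Let $J\subset\{1,\dots,p\}$ be nonempty. Without knowing $\tau_J$, a deterministic procedure computes, for each $i\in J$, a vector $e_i\in U_i$ and a number $\delta_i\in(0,1]$ with*
$$\|e_i\|\le1,\qquad B(e_i,\delta_i)\subset\Gamma_i,\tag{5}$$
*and $\ln(1/\delta_i)=O(\ln(2pk_i/\tau_J))$. It calls oracle $i\in J$ at most $O(k_i\ln(2p/\tau_J))$ times and calls no other oracle. It incurs $O(k\ln(2p/\tau_J))$ rejections in total. Its other work is polynomial in $m$, $n$ and $\ln(1/\tau_J)$.*

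**Lemma 4.3** *Let $e_i$ and $\delta_i\in(0,1]$ satisfy (5) for all $i$, put $\delta=\min_i\delta_i$, and let $L\ge2$. There is a deterministic procedure, Round$(L)$, with the following properties.*

*(i) It calls oracle $i$ at most $O(k_i\ln(pL/\delta_i))$ times, for every $i$. It incurs $O(k\ln(pL/\delta))$ rejections in total. Its other work is polynomial in $m$, $n$ and $\ln(L/\delta)$.*

*(ii) It reports either nothing or a feasible point of $CP(d)$. If $v^\circ$ is any $L$-interior point, it reports a point $x$ with $f(x,1)\ge f(v^\circ)-5/L$.*

The lemmas are proved in Section 6. Our main theorem follows from them.

**Theorem 4.1** *Suppose that Assumption 2.1 holds, $d\in\mathcal F$ and $\mathcal C(d)<\infty$. There is a deterministic algorithm that uses only $d$ and the oracles, reports only feasible points of $CP(d)$, and has the following property. Let $0<\epsilon<\|d\|$ and*

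$$\Lambda=\ln\left(\frac{2pn\,\mathcal C(d)}{\beta}\,\frac{\|d\|}{\epsilon}\right).$$

*Then the algorithm reports an $\epsilon$-optimal solution after at most*

*(i) $O(k_i\Lambda)$ calls to the oracle of $K_i$, simultaneously for $i=1,\dots,p$;*

*(ii) $O(k\Lambda)$ separation cuts from all oracles together;*

*(iii) a number of other operations polynomial in $m$, $n$ and $\Lambda$.*

**Proof:** Apply Lemma 4.2 with $J=\{1,\dots,p\}$. Since $\mathcal C(d)\le\kappa$, its cost is within (i)–(iii), and $L_0=2p/\delta$ satisfies $\ln L_0=O(\Lambda)$.

Now perform Round$(L)$ for $L=L_0,L_0^2,L_0^4,\dots$. Because $L\ge2p/\delta$, a round makes $O(k_i\ln L)$ calls to oracle $i$ and incurs $O(k\ln L)$ rejections. By Lemmas 4.1(ii) and 4.3(ii), the first round with $L\ge23p\kappa^3$ reports an $\epsilon$-optimal point. In that round
$$\ln L\le\max\{\ln L_0,\ 2\ln(23p\kappa^3)\}=O(\Lambda).$$
The values of $\ln L$ double from round to round, so their sum up to this round is also $O(\Lambda)$. ∎

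As in [4], this algorithm does not recognize the moment at which the desired accuracy is reached. An upper bound on $\kappa$ supplies a stopping rule and also separates the widths.

**Theorem 4.2** *Under the hypotheses of Theorem 4.1, let $0<\epsilon<\|d\|$, and suppose that a number $\bar\kappa\ge\mathcal C(d)\|d\|/\epsilon$ is given. Then a deterministic algorithm halts with an $\epsilon$-optimal solution after at most*

$$O\left(k_i\ln\frac{2p\,k_i\,\bar\kappa}{\beta_i}\right)$$

*calls to the oracle of $K_i$, simultaneously for $i=1,\dots,p$. It need not know the widths. Its other work is polynomial in $m$, $n$ and $\ln(2\bar\kappa/\beta)$.*

**Proof:** Apply Lemma 4.2 separately with each $J=\{i\}$. The calls are within the stated bound, and $\ln(1/\delta_i)=O(\ln(2pk_i\bar\kappa/\beta_i))$. Then perform Round$(23p\bar\kappa^3)$ once, and use Lemmas 4.1(ii) and 4.3. ∎

## 5 Other Issues: Two Cones; Unequal Costs; a Lower Bound; Limitations

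**Two Cones.** Suppose that $C_X$ and $C_Y$ are regular and are left unfactored, as in [4, Theorem 4.1]. Let their widths be $\beta_X$ and $\beta_Y$, and put $m'=\min\{m,n\}$. Theorem 4.2 gives

$$O\Big(n\ln\frac{2n\bar\kappa}{\beta_X}\Big)\ \text{ calls for } C_X,\qquad O\Big(m'\ln\frac{2m'\bar\kappa}{\beta_Y}\Big)\ \text{ calls for } C_Y.$$

For $m\le n$, the second bound depends on $n$ and $C_X$ only through $\bar\kappa$. The other two classes of [4] are cases with $p=1$, or with larger $p$ if their cone factors.

**Unequal Costs.** If one call to oracle $i$ costs $t_i$, the total oracle cost in Theorem 4.1 is $O(\Lambda\sum_ik_it_i)$. The same run achieves this for every cost vector, so the costs need not be known.

**A Lower Bound.** The classical box adversary of [8], applied in each factor, shows that all the bounds of Theorem 4.2 can be tight on one instance.

**Proposition 5.1** *Let $m_i\ge2$ and $\nu_i\ge1$ be integers, for $i=1,\dots,p$, and let $n=\sum_im_i$. For every deterministic algorithm there is an instance satisfying Assumption 2.1, with $d\in\mathcal F$ and*
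$$\dim K_i=m_i,\qquad \beta_i\ge\frac{3^{-\nu_i}}{4\sqrt{m_i}},\qquad \mathcal C(d)\le4n^{3/2},$$
*on which the algorithm either fails to halt with a feasible point or calls oracle $i$ at least $(m_i-1)\nu_i$ times for every $i$.*

**Proof:** Use Euclidean norms. Write $x=(x_1,\dots,x_p)$ with $x_i=(u_i,t_i)\in\mathbb R^{m_i-1}\times\mathbb R$. Take $Ax=(t_1,\dots,t_p)$, $b=(1,\dots,1)$, $c=0$ and $C_Y=\{0\}$. Let $C_X$ be the product of the cones
$$K_i=\{(u,t):t\ge0,\ u\in tD_i\},$$
where $D_i\subset[0,1]^{m_i-1}$ is a box with sides at least $3^{-\nu_i}$. If $\bar u_i$ is its center, then $\bar x_i=(\bar u_i,1)$ has norm at most $\sqrt{m_i}$, and $B(\bar x_i,3^{-\nu_i}/4)\subset K_i$. This gives the bound on $\beta_i$.

Let $\|\Delta d\|\le1/(4n)$, and define $Wt=(t_1\bar x_1,\dots,t_p\bar x_p)$. Then $AW=I$ and $\|W\|\le\sqrt n$. The solution of $(A+\Delta A)Wt=b+\Delta b$ satisfies
$$\|t-b\|=\|(I+\Delta A\,W)^{-1}(\Delta b-\Delta A\,Wb)\|\le\tfrac43\cdot\tfrac12<1.$$
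Hence $t>0$, and the perturbed primal is feasible. For $x\in C_X$ we have $b^TAx\ge\|x\|/\sqrt n$, while
$$|b^T\Delta A\,x-\Delta c^Tx|\le\frac{\sqrt p+1}{4n}\|x\|\le\frac{\|x\|}{\sqrt n}.$$
So $y=b$ is feasible for the perturbed dual. As $\|d\|=\sqrt p$, we obtain $\mathcal C(d)\le4n^{3/2}$.

The adversary starts with unit boxes and answers a repeated query as before. It accepts the origin, and rejects any other query with $t\le0$ by the inequality $t\ge0$. For a query $(u,t)$ with $t>0$, it selects the next coordinate $l$ in cyclic order. It replaces that side of $D_i$ by a closed third not containing $u_l/t$, and returns the violated facet inequality. After $(m_i-1)\nu_i$ such steps it fixes $D_i$ and answers truthfully.

All answers are valid for the final boxes. If the algorithm halts after fewer than $(m_i-1)\nu_i$ calls to some oracle $i$, one more trisection of $D_i$ makes its output infeasible. ∎

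Take $\epsilon=\|d\|/2$, $\bar\kappa=8n^{3/2}$ and $\nu_i\ge\ln n$. Theorem 4.2 then gives $O(m_i\nu_i)$ calls, matching the proposition for every $i$. We do not claim that each quantity inside the logarithm is separately necessary.

**Limitations.** The improvement concerns oracle calls. Each iteration approximately solves (1), so our arithmetic bound is a polynomial of higher degree than those in [4, 6, 9]. The logarithm in Theorem 4.1 also contains the factor $pn$. For $p=1$ we recover the known linear dependence on the dimension and do not improve it.

## 6 Technical Lemmas and Proofs

We begin with two technical lemmas. The first is a relative of the volume inequality behind [12]. Here the center of the new ellipsoid is prescribed, because all blocks must move together. The comparison is also with an arithmetic mean, because the objective of (1) is a sum.

**Lemma 6.1** *Let $E,E'\subset\mathbb R^\ell$ be full-dimensional ellipsoids with centers $a,a'$, and suppose that $a\notin\operatorname{int}E'$. Then $\operatorname{conv}(E\cup E')$ contains an ellipsoid $E''$ with center $(a+a')/2$ and*
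$$\sigma(E'')\ge\Big(1+\frac1{300\ell}\Big)\frac{\sigma(E)+\sigma(E')}2 .$$

**Proof:** An invertible affine map multiplies all values of $\sigma$ by the same factor. Map $E'$ to a unit ball, and rotate so that $E$ has semi-axes $\mu_1,\dots,\mu_\ell$ along the coordinate axes. Scale coordinate $l$ by $2/(1+\mu_l)$, and move the midpoint of the centers to the origin. We obtain
$$E'=h+(I+D)\mathbb B,\qquad E=-h+(I-D)\mathbb B,$$
where $D$ is diagonal with entries $D_l\in(-1,1)$.

For a unit vector $u$, put $\zeta=h^Tu+u^TDu$. Since $\|(I\pm D)u\|\ge1\pm u^TDu$, the support function of $\operatorname{conv}(E\cup E')$ at $u$ is at least $1+|\zeta|$. Define
$$W=I+\tfrac1{10}hh^T-\tfrac15D^2\succ0 .$$
From $(h^Tu)^2\le2\zeta^2+2\|Du\|^2$ we get
$$u^TWu\le1+\zeta^2/5\le(1+|\zeta|)^2.$$
Therefore $E''=W^{1/2}\mathbb B$ lies in the convex hull.

The rank-one determinant formula and the inequality $\ln(1-x)\ge-5x/4$ on $[0,1/5]$ give
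$$\ln\sigma(E'')=\frac{\ln\det W}{4\ell}\ge\frac1{4\ell}\Big[\ln\Big(1+\frac{\|h\|^2}{10}\Big)-\frac{\|D\|_F^2}4\Big].$$
By the arithmetic-geometric mean inequality and $\sqrt{1+x}+\sqrt{1-x}\le2-x^2/4$,
$$\frac{\sigma(E)+\sigma(E')}2\le\frac1{2\ell}\sum_l\Big(\sqrt{1+D_l}+\sqrt{1-D_l}\Big)\le\exp\Big(-\frac{\|D\|_F^2}{8\ell}\Big).$$
Combining these estimates,
$$\ell\,\ln\frac{2\sigma(E'')}{\sigma(E)+\sigma(E')}\ \ge\ \frac{\|D\|_F^2}{16}+\frac14\ln\Big(1+\frac{\|h\|^2}{10}\Big).\tag{6}$$

If $\|D\|_F\ge1/4$, the right side of (6) is at least $1/256$. Otherwise $E'\supset B(h,3/4)$, and $-h\notin\operatorname{int}E'$ forces $\|h\|\ge3/8$. The right side is then at least $\frac14\ln(1+\frac9{640})\ge\frac9{2596}$. In both cases it exceeds $1/300$. ∎

**Lemma 6.2** *Suppose that Assumption 2.1 holds, $d\in\mathcal F$, $\|d\|=1$ and $\mathcal C(d)<\infty$. For any $u_i\in Z_i$, $i=1,\dots,p$, there is $v=(w,\theta)\in V$ with*
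$$\theta\ge0,\qquad G_iv-u_i\in K_i\ \text{ for all } i,\qquad \|v\|\le2\,\mathcal C(d)\sum_i\|u_i\|.$$

**Proof:** Assemble the $u_i$ into vectors $u_X\in X$ and $u_Y\in Y$, with zero components in the free and zero factors. Theorem A.1, applied to $y=u_Y+Au_X$, gives $w'\in C_X$ and $\theta\ge0$ with
$$\theta b-A(w'+u_X)-u_Y\in C_Y,\qquad \|w'\|+\theta\le\mathcal C(d)\sum_i\|u_i\|.$$
The point $v=(w'+u_X,\theta)$ has the required properties. ∎

We now prove the deferred statements.

**Proof of the Product Ellipsoid Theorem:** The bounds on the cuts follow from the halting rule. They also bound the number of iterations and the number of inequalities in (1). By (2) and Theorem A.3, the work is polynomial as claimed.

Suppose that a witness $\omega^\circ$ exists when the algorithm halts. The polytopes only shrink, so $\omega^\circ$ was a witness throughout. We show by induction that
$$\Phi_t\le q+1-2^{1-t},\tag{7}$$
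and that iteration $t$, if performed, finds a solution of (1) of value at least $\Phi_t-2^{-t}$.

By Hadamard's inequality, an ellipsoid in the initial cube of block $j$ has $\sigma\le\sqrt{R_j}$. Hence $\Phi_1\le q$, which is (7) for $t=1$.

Assume (7) for $t$. The feasible set of (1) lies within the outer radius in (2). It contains the ball of radius $r/4$ about $(\omega^\circ,\frac r2I,\dots,\frac r2I)$. The objective is concave and takes values in $[0,q+1]$. Shrink this ball toward a $2^{-t-1}$-optimal solution, with ratio $2^{-t-1}/(q+1)$. The result is a ball of $2^{-t}$-optimal solutions whose radius is the inner radius in (2). By Theorem A.3, iteration $t$ finds a solution $(\omega,E_1,\dots,E_q)$ of value at least $\Phi_t-2^{-t}$.

Let $\lambda_j'$ be the weights after the reply, and let $(\omega',E_1',\dots,E_q')$ be any feasible solution of the new program. We construct a feasible solution of the old program at the point $(\omega+\omega')/2$.

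- If block $j$ was not cut, let $E_j''$ have matrix $(M_j+M_j')/2$. It lies in $(E_j+E_j')/2$, and concavity gives $\sigma(E_j'')\ge(\sigma(E_j)+\sigma(E_j'))/2$.
- If block $j$ was cut, then $T_j\omega\notin\operatorname{int}E_j'$. Take $E_j''$ from Lemma 6.1.

In both cases $E_j''$ has center $T_j((\omega+\omega')/2)$, lies in the old $P_j$, and satisfies
$$\lambda_j\sigma(E_j'')\ge\tfrac12\lambda_j\sigma(E_j)+\tfrac12\lambda_j'\sigma(E_j').$$
Summing over $j$ and taking the supremum over the new program gives
$$\Phi_t\ge\tfrac12(\Phi_t-2^{-t})+\tfrac12\Phi_{t+1}.$$
Thus $\Phi_{t+1}\le\Phi_t+2^{-t}$, which completes the induction.

In particular, the algorithm did not halt for lack of a feasible solution. Moreover, the balls $B(T_j\omega^\circ,r_j)$ are feasible for the final program, so $\lambda_j\sqrt{r_j}\le q+1$ for every $j$. Since $\ln(1+\frac1{300\ell_j})\ge\frac1{301\ell_j}$, this gives $n_j\le\bar n_j$ for every $j$. Neither halting condition holds, a contradiction. ∎

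**Proof of Lemma 4.1:** Dividing $d$ and $\epsilon$ by $\|d\|$ changes none of $V$, $\Gamma_i$, $f$, $\mathcal C(d)$ and $\kappa$. So assume $\|d\|=1$, and write $\mathcal C=\mathcal C(d)$. By Assumption 2.1, $\|G_iv\|\le\sqrt2\,\|v\|$ on $V$.

(i) For $i\in J$, choose $u_i$ with $\|u_i\|\le1$ and $B(u_i,\beta_i)\subset K_i$. For $i\notin J$, put $u_i=0$. Lemma 6.2 gives $v$ with $\|v\|\le2p\mathcal C$ and $B(G_iv,\beta_i)\subset K_i$ for $i\in J$. Thus $G_iv$ is interior to $K_i$, and $B(\pi_iv,\beta_i/2)\subset\Gamma_i$. Take $\hat v=v/(2p\mathcal C)$.

(ii) Lemma 6.2 with $u_i=G_ie_i$ gives $\tilde v=(\tilde w,\tilde\theta)$ such that
$$\tilde\theta\ge0,\qquad\|\tilde v\|\le3p\mathcal C,\qquad\pi_i\tilde v-e_i\in\Gamma_i\ \text{ for all } i.$$
By Theorem A.2, problem (3) has an optimal solution $v^*=(x^*,1)$ with $\|v^*\|\le2\mathcal C^2$. Put
$$v^\circ=\frac{v^*+(2/L)\tilde v}{1+2\tilde\theta/L}.$$
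Its last coordinate is $1$. The denominator lies in $[1,2]$, so the coefficient of $\tilde v$ is at least $1/L$. As $e_i\in\Gamma_i$, it follows that $\pi_iv^\circ-e_i/L\in\Gamma_i$. Also
$$\|v^\circ-v^*\|\le\frac2L\|\tilde v-\tilde\theta v^*\|\le\frac{18p\,\mathcal C^3}L\le1 .$$
Hence $\|v^\circ\|\le3\mathcal C^2\le L/2$, and $v^\circ$ is $L$-interior. Finally, if $x$ is feasible and $f(x,1)\ge f(v^\circ)-5/L$, then $\|c\|_2\le1$ gives
$$c^Tx^*-c^Tx\le\frac{18p\,\mathcal C^3+5}L\le\frac{\mathcal C^3}{\kappa^3}=\epsilon^3\le\epsilon .\qquad∎$$

**Proof of Lemma 4.2:** We perform trials with a parameter $\eta$, starting from $\eta=1/(2p)$ and squaring $\eta$ after each failure.

A trial runs the product ellipsoid algorithm with $Q=B(0,2)\subset V$. The blocks are $\pi_i$ for $i\in J$, together with the identity map of $V$. All $R_j$ equal $2$ and all $r_j$ equal $\eta$. Let $H_i=\sum zz^T$, an operator on $U_i$, where the sum runs over the points accepted by oracle $i$ in this trial. The trial succeeds when $H_i\succeq\eta^2I$ for all $i\in J$. It fails if the product ellipsoid algorithm halts first.

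At a proposal $v$, choose $i\in J$ with $H_i\not\succeq\eta^2I$. Symmetric Gaussian elimination yields a unit vector $u\in U_i$ with $u^TH_iu<\eta^2$. Choose its sign so that $u^T\pi_iv\ge0$, and query $z=\pi_iv+\eta u$.

- If $z$ is accepted, update $H_i$ and continue with the same proposal.
- If $z$ is rejected, the vector $a$ of (4) satisfies $a^Tv=a^T\pi_iv\le\eta$. Cut both block $\pi_i$ and the identity block by the inequality $a^T(\cdot)\ge\eta$.

By the Product Ellipsoid Theorem and $\eta\le1/(2p)$, a trial has $O(k_i\ln(1/\eta))$ rejections by oracle $i$, and $O(k\ln(1/\eta))$ in total.

An acceptance multiplies $\det(\eta^2I+H_i)$ by
$$1+z^T(\eta^2I+H_i)^{-1}z\ \ge\ 1+\frac{(u^Tz)^2}{\eta^2+u^TH_iu}\ \ge\ \frac32 .$$
Since $\|z\|\le3$, bounding the determinant by the trace after $N$ acceptances gives
$$(3/2)^{N/k_i}\le1+\frac{9N}{k_i\eta^2}.$$
Therefore $N=O(k_i\ln(1/\eta))$.

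If $\eta\le\tau_J/2$, the point $\hat v$ of Lemma 4.1(i) satisfies $a^T\hat v\ge\tau_J\ge2\eta$ for every cut. It is then always a witness, so the trial succeeds. The last value of $\eta$ is thus at least $\min\{1/(2p),\tau_J^2/4\}$. Summing the geometrically growing costs of the trials gives the stated bounds.

In the successful trial, let $z_1,\dots,z_N$ be the points accepted by oracle $i$. Every $u\in U_i$ with $\|u\|\le\eta$ can be written as $u=\sum_l\xi_lz_l$, where $\xi_l=z_l^TH_i^{-1}u$ and $\sum_l\xi_l^2=u^TH_i^{-1}u\le1$. Hence
$$\sum_lz_l+u=\sum_l(1+\xi_l)z_l\in\Gamma_i.$$
Take $e_i=\frac1{3N}\sum_lz_l$ and $\delta_i=\frac\eta{3N}$. Then (5) holds, and the bounds on $N$ and $\eta$ give the bound on $\ln(1/\delta_i)$. ∎

**Proof of Lemma 4.3:** We localize a primal point and a vector of multipliers together. A rejection will cut the former, and an acceptance the latter. Put

$$\alpha=\frac1{pL},\qquad S_i=\frac{5L^2}{\delta_i},\qquad\gamma_i=\frac{\alpha\delta_i}{2S_i},\qquad y_i(v)=\pi_iv-\frac{e_i}L .$$

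Let $\mathcal X=\{v=(x,1)\in V:\|v\|\le L\}$. If $\mathcal X$ is empty, report nothing. Otherwise, for $s=(s_1,\dots,s_p)\in U_1\times\dots\times U_p$, define

$$g(s)=\max_{v\in\mathcal X}\Big\{f(v)+\sum_is_i^Ty_i(v)\Big\}.$$

The function $g$ is convex and $2L\sqrt p$-Lipschitz. Since $\mathcal X$ is a ball in an affine space, the value and a subgradient of $g$ are available in closed form.

*Step 1: the blocks.* Run the product ellipsoid algorithm on

$$Q=\big\{(v,s): v\in\mathcal X,\ \ \|s_i\|\le2S_i\ \text{ for all } i,\ \ g(s)\le f(v)-3/L\big\}.$$

The ambient space is the affine space of pairs $(v,s)$ with $v=(x,1)\in V$, with its point of least norm as origin. Take $R_0=L+2\sum_iS_i$ and $r_0=1/(3pL^2)$.

Each cone has a *primal block* $(v,s)\mapsto y_i(v)$ and a *dual block* $(v,s)\mapsto s_i$. Both have dimension $k_i$ and parameters $R_j=2S_i$, $r_j=\gamma_i$. There is also a *global block* $(v,s)\mapsto v\in V$, with parameters $R_j=2L$, $r_j=\min_i\gamma_i$.

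*Step 2: the replies.* At a proposal $(v,s)\in Q$,
$$\sum_is_i^Ty_i(v)\le g(s)-f(v)\le-3p\alpha .$$
Choose $i$ with $s_i^Ty_i(v)\le-3\alpha$, and query oracle $i$ at
$$z=y_i(v)+\frac{\alpha}{2S_i}e_i .$$
Then $\|z\|\le2L$ and $z^Ts_i\le-2\alpha$.

- If $z$ is accepted, add it to a list $\mathcal A_i$, initially empty. Cut dual block $i$ by $\{s_i':z^Ts_i'\ge-2\alpha\}$.
- If $z$ is rejected, (4) and (5) give $a^Te_i\ge\delta_i$, and hence $a^Ty_i(v)\le-\gamma_i$. Cut primal block $i$ by $\{u:a^Tu\ge-\gamma_i\}$, and the global block by $\{v':a^Ty_i(v')\ge-\gamma_i\}$.

These are legitimate cuts. Every call to oracle $i$ cuts one of its two blocks, and every rejection cuts the global block. The Product Ellipsoid Theorem, with $q=2p+1$, gives the counts in (i) and polynomial work.

*Step 3: the consequence of halting.* With the final lists, define
$$\Sigma=\big\{s:\ \|s_i\|\le S_i\ \text{ and }\ z^Ts_i\ge-\alpha\ \text{ for all } i\text{ and all } z\in\mathcal A_i\big\}.$$
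We claim that every $L$-interior point $v^\circ$ satisfies
$$g(s)>f(v^\circ)-4/L\qquad\text{for all } s\in\Sigma.\tag{8}$$

Suppose that $s^\circ\in\Sigma$ violates (8). We check that $(v^\circ,s^\circ)$ is a witness.

- The ball of radius $r_0$ about it lies in $Q$, because $\|v^\circ\|\le L/2$, $\|s_i^\circ\|\le S_i$ and $(2L\sqrt p+1)r_0\le1/L$.
- Every vector $a$ obtained from oracle $i$ has $a^Ty_i(v^\circ)\ge0$. So the required balls satisfy all cuts in the primal blocks and the global block.
- Since $\|z\|\gamma_i\le2L\gamma_i\le\alpha$, the ball $B(s_i^\circ,\gamma_i)$ satisfies all cuts in dual block $i$.

These balls also lie in the initial cubes. Thus a witness exists at halting, contrary to the Product Ellipsoid Theorem. This proves (8).

*Step 4: recovering a feasible point.* For $v\in\mathcal X$ and multipliers $\mu_{iz}\ge0$, $z\in\mathcal A_i$, define the concave function
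$$F(v,\mu)=f(v)-\sum_iS_i\Big\|y_i(v)-\sum_{z\in\mathcal A_i}\mu_{iz}z\Big\|-\alpha\sum_{i,z}\mu_{iz}.$$
Maximize $F$ to within $1/L$ over $v\in\mathcal X$ and $0\le\mu_{iz}\le5L/\alpha$. The domain is the product of a ball and a box, and the logarithm of the range of $F$ on it is polynomially bounded. After rescaling the domain, Theorem A.3 therefore does this in polynomial time, with no oracle calls.

Report the $x$-part of the resulting $v$ if and only if
$$\Big\|y_i(v)-\sum_{z\in\mathcal A_i}\mu_{iz}z\Big\|\le\frac{\delta_i}L\qquad\text{for all } i.\tag{9}$$
A reported point is feasible, since (9) and (5) give
$$\pi_iv\in\sum_{z\in\mathcal A_i}\mu_{iz}z+\tfrac1LB(e_i,\delta_i)\subset\Gamma_i .$$

Now let $v^\circ$ be $L$-interior, and consider
$$f(v)+\sum_is_i^Ty_i(v)-\sum_{i,z}\mu_{iz}\,(z^Ts_i+\alpha).$$
This expression is affine in $s$ and affine in $(v,\mu)$. Its minimum over the compact set $\{s:\|s_i\|\le S_i\text{ for all }i\}$ is $F(v,\mu)$. For $s$ in that set, its supremum over $v\in\mathcal X$ and $\mu\ge0$ is $g(s)$ if $s\in\Sigma$, and $+\infty$ otherwise. The minimax theorem and (8) yield
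$$\sup_{v\in\mathcal X,\ \mu\ge0}F(v,\mu)=\min_{s\in\Sigma}g(s)\ge f(v^\circ)-4/L .$$

Whenever $F(v,\mu)\ge f(v^\circ)-5/L$, the penalty terms in $F$ total at most $2L+5/L\le5L$. This forces $\mu_{iz}\le5L/\alpha$, so the box does not lower the supremum. The computed pair therefore has $F(v,\mu)\ge f(v^\circ)-5/L$. The same bound on the penalties gives (9), because $5L/S_i=\delta_i/L$. Hence a point is reported, and $f(v)\ge F(v,\mu)\ge f(v^\circ)-5/L$. ∎

## Appendix

**1. Two Results on the Condition Number**

Both statements assume $d\in\mathcal F$ and $\rho(d)>0$. The first is the homogeneous form of Renegar's characterization of the distance to primal infeasibility, which is at least $\rho(d)$.

**Theorem A.1** (Renegar [11, Theorem 3.5]; see [4, Theorem A.1]) *For every $y\in Y$ there are $w\in C_X$ and $\theta\ge0$ with $\theta b-Aw-y\in C_Y$ and $\|w\|+\theta\le\|y\|/\rho(d)$.*

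**Theorem A.2** (Renegar [10, Theorem 1.1]; see [4, proof of Lemma 4.1]) *$CP(d)$ has an optimal solution $x^*$ with $\|x^*\|\le\mathcal C(d)^2$.*

**2. The Ordinary Ellipsoid Algorithm**

**Theorem A.3** (see [4, Section 3.1]) *Consider maximizing a concave function over a convex, not necessarily closed, subset of $B(0,R)\subset\mathbb R^\ell$. If the $\epsilon$-optimal solutions contain a ball of radius $r$, the ellipsoid algorithm started from $B(0,R)$ finds one within $\lceil2\ell(\ell+1)\ln(R/r)\rceil$ steps. Each step uses one feasibility or objective cut and $O(\ell^2)$ further operations.*
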